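\documentclass[a4paper,10pt]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\PK}{\mathcal{P}(K)}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\bx}{box}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Existence and Complexity of Pareto Critical Paths for Bicriterial Optimization in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Descent methods for nonconvex multiobjective problems return individual Pareto critical points. We ask whether the gaps between these points can be closed, as continuation methods try to do, at a cost that is independent of the mesh. We consider two objectives of the form $\frac12\|x\|^2+g_i(Kx)$ on a Hilbert space, where $K$ is a bounded operator and $g_i$ is $1$-Lipschitz. We prove that a path of approximately Pareto critical points joining critical points of the two objectives exists for all such problems and all accuracies if and only if $K$ is compact. If $K$ has a large number $d$ of singular values above a constant multiple of the accuracy $\delta$, then in the worst case every path has $\exp(cd)$ points, and every randomized algorithm needs $\exp(cd)$ queries to find even one critical point in a given slab between the two minimizers. This holds although one objective is $\frac12\|x\|^2$ and the other is smooth with a single critical point. For singular values of order $j^{-1/\nu}$, as in elliptic optimal control in $\nu$ dimensions, the worst-case query complexity is $\exp(\Theta(\delta^{-\nu}))$. In contrast, a critical front without gaps in the \emph{objective} space can be computed with $O(\delta^{-4})$ descent tests for every $K$.
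\end{abstract}

\section{Introduction}

The solution of a \emph{multiobjective optimization problem} (MOP) is a whole family of compromises, and a user typically wants to move through this family. In optimal control, for instance, one would like to pass from the cheapest control to the one with the best tracking by small changes, such that each intermediate control satisfies the optimality conditions. The unknowns are functions in this case, so the effort should stay bounded when the mesh is refined.

For locally Lipschitz objectives on a Hilbert space, Sonntag, Gebken, M\"uller, Peitz and Volkwein \cite{SGMPV} developed a descent method that computes $(\varepsilon,\delta)$-critical points. For the control of an obstacle problem, they sample the Pareto set by varying the initial control, and they observe mesh-independent behavior. A single $(\varepsilon,\delta)$-critical point can indeed be computed at a dimension-free cost by randomized methods \cite{Zhang,Davis}. There are three ways to pass from single points to a whole family:
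\begin{enumerate}
\item Restart a descent method from many initial points, as in \cite{SGMPV}.
\item Improve a list of nondominated points, as in front descent methods \cite{LMP}.
\item Follow the Pareto critical set by continuation \cite{Hill,BGDPV,ASP,MKLK}.
\end{enumerate}
Option 1 gives no control over the gaps between the computed points. Option 2 addresses gaps in the objective space. Only Option 3 aims at a family without gaps in the decision space, which it obtains by passing through critical points that are not optimal. For coercive problems in finite dimensions, degree theory guarantees that such a family exists. We are not aware of any result that says whether it can be computed at a dimension-free cost without convexity, or whether it exists, even approximately, without compactness.

The goal of this article is to answer both questions for the class $\PK$ of problems with two objectives $f_i(x)=\frac12\|x\|^2+g_i(Kx)$, where $K$ is a given bounded operator and $g_1,g_2$ are arbitrary $1$-Lipschitz functions. A \emph{$\delta$-path} is a sequence of $(\delta,\delta)$-critical points with steps of length at most $\delta$ that leads from a $(\delta,\delta)$-critical point of $f_2$ to one of $f_1$. Let $d_K(t)$ count the singular values of $K$ that are at least $t$. With absolute constants $c,C>0$, we show the following.
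\begin{itemize}
\item If $d_K(C\delta)=\infty$, then some problem in $\PK$ has no $\delta$-path. Its two minimizers are separated by a slab that contains no $(\delta,\delta)$-critical point.
\item If $d=d_K(C\delta)$ is finite and exceeds an absolute constant, then in the worst case over $\PK$ every $\delta$-path has at least $\exp(cd)$ points. Finding a single $(\delta,\delta)$-critical point in such a slab takes $\exp(cd)$ queries, even with randomization and derivatives of all orders.
\item If $K$ is compact, then $2\prod_{\sigma_j\ge\delta/4}(12\sigma_j/\delta)$ queries determine a $\delta$-path, where the $\sigma_j$ are the singular values.
\item If gaps are measured in the objective space instead, then polynomially many descent tests suffice for every $K$.
\end{itemize}
The first two statements are the main result. They apply to every continuation or homotopy method, and they hold for problems in which each objective alone is minimized by gradient descent at a linear rate. They are worst-case statements over $\PK$, and we do not claim them for the obstacle problem of \cite{SGMPV}.

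For general vector fields, related obstructions are classical. Lipschitz self-maps of noncompact convex sets need not have approximate fixed points \cite{LS}, approximate Brouwer fixed points require exponentially many queries \cite{HPV,Rub}, and the endpoint of a homotopy path is hard to compute \cite{GPS}. These constructions let a nonconservative field point along a very long path. The gradient of a bounded function cannot do this, and every weighted sum of our objectives has approximate critical points that are easy to find. We use a different mechanism: a branch of critical points winds around a fixed circle of parameters, and each revolution carries a potential well to a new, almost orthogonal direction. The idea of hiding a long path comes from \cite{HPV}, hiding it by random vectors is a standard technique \cite{CDHS}, and placing disjoint modifications at orthonormal vectors was suggested by \cite[Example~4.5]{SGMPV}.

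Two other kinds of exponential lower bounds should be distinguished from ours. Exact regularization paths of convex problems can have exponentially many pieces \cite{MY}, but approximate ones are short \cite{GJL}. The recent bounds for Goldstein stationarity \cite{Kor,DY} concern deterministic algorithms, and they disappear under randomization or a fixed bound on the Lipschitz constant of the gradient. Our two upper bounds are simpler than the lower bound and build on known tools, namely Browder's theorem \cite{Browder} and archives of nondominated points \cite{LMP,LTDZ}.

The remaining sections are arranged as follows. Section~\ref{sec:background} fixes the notions of criticality and the problem class. Section~\ref{sec:upper} computes $\delta$-paths for compact $K$. Section~\ref{sec:lower} constructs the spiral and proves the main result, Theorem~\ref{thm:lower}. Section~\ref{sec:front} presents the descent method for fronts without gaps. In Section~\ref{sec:application} we draw the consequences for elliptic optimal control, and Section~\ref{sec:conclusion} lists what remains open.

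\section{Theoretical background}\label{sec:background}

\subsection{Notations}

Throughout, $\H$ and $Y$ are real Hilbert spaces, which we identify with their duals. For a bounded linear operator $K:\H\to Y$ and $t>0$, let $\H_t$ be the spectral subspace of $K^*K$ for the interval $[t^2,\infty)$, and set
\[
d_K(t)\coloneqq\dim\H_t\in\N_0\cup\{\infty\}.
\]
The operator $K$ is compact if and only if $d_K(t)<\infty$ for all $t>0$. In that case, $d_K(t)$ is the number of singular values $\sigma_1\ge\sigma_2\ge\dots$ that are at least $t$. An \emph{absolute} constant depends on none of the data, and in particular not on any dimension.

\subsection{Nonsmooth multiobjective optimization}

We consider
\begin{equation}\tag{\textbf{MOP}}
\min_{x\in\H}\begin{pmatrix}f_1(x)\\ f_2(x)\end{pmatrix}
\end{equation}
with locally Lipschitz functions $f_1,f_2$. We write $\partial f_i(x)$ for the Clarke subdifferential \cite{Clarke} and call its elements \emph{subderivatives}. The Goldstein $\varepsilon$-subdifferential $\partial_\varepsilon f_i(x)$ is the closed convex hull of all subderivatives at points $x'$ with $\|x'-x\|\le\varepsilon$, see \cite{Goldstein}. For $I=\{1,2\}$, the next definition is \cite[Definition~3.2]{SGMPV}.

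\begin{definition}
Let $\emptyset\ne I\subseteq\{1,2\}$. A point $x$ is \emph{$(\varepsilon,\delta)$-critical for $I$} if $\overline{\conv}\bigcup_{i\in I}\partial_\varepsilon f_i(x)$ contains an element of norm at most $\delta$. We omit ``for $I$'' if $I=\{1,2\}$, and we write ``for $f_i$'' if $I=\{i\}$.
\end{definition}

\begin{lemma}\label{lem:smooth}
Let $\nabla f_1$ and $\nabla f_2$ be $M$-Lipschitz. If $x$ is $(\delta,\delta)$-critical, then
\[
\|\lambda\nabla f_1(x)+(1-\lambda)\nabla f_2(x)\|\le(1+M)\delta
\]
for some $\lambda\in[0,1]$. One can take $\lambda=1$ if $x$ is $(\delta,\delta)$-critical for $f_1$, and $\lambda=0$ if it is so for $f_2$.
\end{lemma}

\begin{proof}
The set $\partial_\delta f_i(x)$ lies in the closed ball of radius $M\delta$ around $\nabla f_i(x)$.
\end{proof}

\subsection{Paths of critical points}

\begin{definition}
A \emph{$\delta$-path} is a finite sequence $x_0,\dots,x_m$ of $(\delta,\delta)$-critical points with $\|x_{j+1}-x_j\|\le\delta$ for all $j$, such that $x_0$ is $(\delta,\delta)$-critical for $f_2$ and $x_m$ is $(\delta,\delta)$-critical for $f_1$.
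\end{definition}

The endpoints are not prescribed, and no point of the path has to be optimal. Both facts make our lower bounds stronger.

\begin{definition}
For a bounded linear operator $K:\H\to Y$, the class $\PK$ consists of all pairs
\[
f_i(x)=\tfrac12\|x\|^2+g_i(Kx),\qquad i=1,2,
\]
where $g_1,g_2:Y\to\R$ are $1$-Lipschitz.
\end{definition}

An algorithm knows $K$ and $\delta$ and learns about the objectives by \emph{queries}. As in \cite{SGMPV}, a query at $x$ returns $f_i(x)$ and one subderivative of $f_i$ at $x$. Only queries are counted.

\begin{remark}
If $g_1$ and $g_2$ are convex, then the minimizer of $\lambda f_1+(1-\lambda)f_2$ is a $2\|K\|$-Lipschitz function of $\lambda$. Hence there is a $\delta$-path with at most $2\|K\|/\delta+2$ points.\hfill$\Diamond$
\end{remark}

Without convexity, we rely on the following theorem of Browder \cite{Browder}; see also \cite{Solan}.

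\begin{theorem}\label{thm:browder}
Let $A$ be a nonempty compact convex set of finite dimension, and let $\Gamma:A\times[0,1]\to A$ be continuous. Then $\{(x,\lambda):\Gamma(x,\lambda)=x\}$ has a connected subset that meets both $A\times\{0\}$ and $A\times\{1\}$.
\end{theorem}

\section{Paths for compact problems}\label{sec:upper}

In this section $K$ is compact. We set
\[
E\coloneqq\{K^*y:\|y\|\le1\},\qquad n_K(\delta)\coloneqq\prod_{\sigma_j\ge\delta/4}\frac{12\sigma_j}{\delta},
\]
where an empty product equals $1$. The set $E$ is a compact ellipsoid with semi-axes $\sigma_j$. We begin with the usual volume estimate.

\begin{lemma}\label{lem:net}
There are points $p_1,\dots,p_n\in E$ with $n\le n_K(\delta)$ such that every point of $E$ is within distance $\delta/2$ of one of them.
\end{lemma}

\begin{proof}
Let $E'=E\cap\H_{\delta/4}$. Every point of $E$ is within $\delta/4$ of $E'$. Choose a maximal subset of $E'$ with mutual distances greater than $\delta/4$. It has the required covering property. The balls of radius $\delta/8$ in $\H_{\delta/4}$ around its points are disjoint. They lie in $\frac32E'$, because all semi-axes of $E'$ are at least $\delta/4$. Comparing volumes gives the bound on $n$.
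\end{proof}

\begin{theorem}\label{thm:upper}
Let $K$ be compact and $\delta>0$. Every problem in $\PK$ has a $\delta$-path with at most $2n_K(\delta)$ points. Such a path is determined by at most $2n_K(\delta)$ queries, at points that depend only on $K$ and $\delta$.
\end{theorem}

\begin{proof}
Take the points of Lemma~\ref{lem:net} and query $\xi_{ij}\in\partial f_i(p_j)$ for all $i,j$. The generalized directional derivative of $g_i\circ K$ in a direction $v$ is at most $\|Kv\|$, which is the support function of $E$. Therefore $\zeta_{ij}\coloneqq p_j-\xi_{ij}\in E$. Let $A\subseteq E$ be the convex hull of the $\zeta_{ij}$. For $x\in A$ and $\lambda\in[0,1]$, define
\[
\varphi_j(x)\coloneqq\frac{(\delta-\|x-p_j\|)_+}{\sum_l(\delta-\|x-p_l\|)_+},\qquad
\Gamma(x,\lambda)\coloneqq\sum_j\varphi_j(x)\big(\lambda\zeta_{1j}+(1-\lambda)\zeta_{2j}\big).
\]
The map $\Gamma$ is continuous, has values in $A$, and is known after the queries. If $\Gamma(x,\lambda)=x$, then
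\[
\sum_j\varphi_j(x)\big(\lambda\xi_{1j}+(1-\lambda)\xi_{2j}\big)=\sum_j\varphi_j(x)(p_j-x).
\]
Only indices with $\|p_j-x\|<\delta$ contribute. Thus the left-hand side lies in $\lambda\partial_\delta f_1(x)+(1-\lambda)\partial_\delta f_2(x)$, and its norm is at most $\delta$. So $x$ is $(\delta,\delta)$-critical. It is so for $f_1$ if $\lambda=1$, and for $f_2$ if $\lambda=0$.

Project the connected set of Theorem~\ref{thm:browder} to $A$. Any two points of a connected set are joined within it by a finite sequence with steps of length at most $\delta$, so we obtain a $\delta$-path. In a shortest such sequence, nonconsecutive points are more than $\delta$ apart. Hence each ball of radius $\delta/2$ contains at most two of its points.
\end{proof}

The proof samples the entire ellipsoid and makes no use of the fact that the $\xi_{ij}$ are derivatives of functions. One might expect that descent steps lead to a much better bound. We show next that they do not.

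\section{Nonexistence and lower bounds}\label{sec:lower}

We first construct a family of functions, with a real parameter $\mu$, that has an isolated and very long branch of critical points. We then turn $\mu$ into the trade-off between two objectives.

\subsection{A spiral of critical points}

Let $Z$ be a Hilbert space and $N\in\N\cup\{\infty\}$. We call vectors $v_0,\dots,v_{N+1}\in Z$ (an infinite sequence if $N=\infty$) \emph{admissible} if $v_0=0$, all others are unit vectors, and $|\langle v_i,v_j\rangle|\le1/100$ for $i\ne j$. We fix such vectors and put
\[
\gamma_j(\tau)\coloneqq(1-\tau)v_j+\tau v_{j+1},\qquad\tau\in[0,1].
\]

\begin{lemma}\label{lem:sep}
For $0\le i<j\le N$ and $\tau\in[0,1]$, we have $\|\gamma_j(\tau)-\gamma_i(\tau)\|\ge0.44$ and $\|\gamma_j(\tau)\|\ge0.7$.
\end{lemma}

\begin{proof}
The Gram matrix of at most four of the unit vectors has eigenvalues at least $0.97$. For two vectors, the bound is $0.99$. In $\gamma_j(\tau)-\gamma_i(\tau)$, the coefficient of $v_{j+1}$ is $\tau$, and that of $v_j$ is $1-\tau$ or $1-2\tau$. The squares of these two coefficients sum to at least $1/5$, and $0.97/5>0.44^2$. Likewise, $\|\gamma_j(\tau)\|^2\ge0.99/2>0.7^2$.
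\end{proof}

Fix smooth functions $\alpha,\beta,\eta,\chi:\R\to[0,1]$ as follows. The functions $\alpha$, $\beta$ and $\eta$ pass from the constant value $0$ to the constant value $1$ on the intervals $[-3,-2]$, $[-\frac14,0]$ and $[0,\frac14]$, respectively. The function $\chi$ passes from the constant value $1$ to the constant value $0$ on $[\frac1{50},\frac1{25}]$. Our variables are $(\mu,r,z)\in\R\times\R\times Z$, and $\nabla'$ denotes the gradient with respect to $(r,z)$. Let
\[
V(\mu,r)\coloneqq\mu^2r+\tfrac13r^3+r^2,\qquad\text{so that}\qquad\partial_rV=\mu^2+(r+1)^2-1.
\]
The critical points of $V(\mu,\cdot)$ form a circle in the $(\mu,r)$-plane. We define local models separately on the two half-spaces that contain its upper and its lower half:
\begin{align*}
r>-1:&\quad c_j\coloneqq\gamma_j(\eta(\mu))\ \ (0\le j\le N),\qquad V_0\coloneqq(1-\beta(\mu))\tfrac12r^2+\beta(\mu)V,\qquad V_j\coloneqq V\ \ (j\ge1),\\
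r\le-1:&\quad c_j\coloneqq v_j,\qquad V_j\coloneqq V\qquad(1\le j\le N).
\end{align*}
There is no index $j=0$ for $r\le-1$. In both half-spaces we set
\[
W_j\coloneqq V_j+\tfrac12\|z-c_j\|^2,\qquad Q_j\coloneqq\|\nabla'W_j\|^2=(\partial_rV_j)^2+\|z-c_j\|^2 .
\]
The zero sets of the $Q_j$ fit together to form a spiral. It arrives from $\mu=-\infty$ along the line $r=0$, $z=0$ and joins the circle at its top. Each time it passes the top, $z$ moves from $v_j$ to $v_{j+1}$.

We now insert the models into the background $G_0\coloneqq\frac12(r^2+\|z\|^2)$. We also define labels $\theta_n$, which equal $0$ on the first $n$ revolutions of the spiral and $1$ away from them. For $1\le n\le N$, where $n=\infty$ is allowed if $N=\infty$, let
\begin{equation}\label{eq:G}
G\coloneqq G_0+\sum_{j\le N}\omega_j\,\chi(Q_j)\,(W_j-G_0),\qquad
\theta_n\coloneqq\alpha(\mu)\Big(1-\sum_{j\le n}\omega_j^n\,\chi(4Q_j)\Big).
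\end{equation}
All weights equal $1$, with the following two exceptions on the half-space $r>-1$:
\[
\omega_N\coloneqq1-\eta(\mu)\quad\text{if }N<\infty,\qquad\omega_n^n\coloneqq1-\beta(\mu)\quad\text{if }n<\infty.
\]

\begin{lemma}\label{lem:G}
The functions $G$ and $\theta_n$ are of class $C^\infty$, and $0\le\theta_n\le1$. The first and second derivatives of $G-G_0$ and of $\theta_n$ are bounded by an absolute constant. Moreover, $G=G_0$ for $|\mu|\ge2$, $\theta_n=0$ for $\mu\le-3$, and $\theta_n=1$ for $\mu\ge2$.
\end{lemma}

\begin{proof}
The terms with index $j$ vanish unless $\|z-c_j\|\le1/5$ and $|\partial_rV_j|\le1/5$. By Lemma~\ref{lem:sep}, within either half-space, at most one index contributes near any given point. This gives $0\le\theta_n\le1$ and smoothness away from the hyperplane $r=-1$. Near a point of this hyperplane, one of three cases applies.
\begin{itemize}
\item If $|\mu|<1/2$, then $\partial_rV_j\le-3/4$ at the point for all $j$. All terms vanish nearby.
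\item If $\mu<-1/4$, then $\beta=\eta=0$. The terms with $j=0$ vanish nearby, because $\partial_rV_0=r$. For $j\ge1$, the formulas on the two sides coincide.
\item If $\mu>1/4$, then $\beta=\eta=1$. The term with index $j$ for $r>-1$ is given by the same formula as the term with index $j+1$ for $r\le-1$. The last term for $r>-1$, if there is one, has weight $0$.
\end{itemize}
Hence $G$ and $\theta_n$ are smooth.

For $\mu\le-1/4$ we have $W_0=G_0$ and $Q_0=r^2+\|z\|^2$. In this range the index $0$ contributes nothing to $G$, and it contributes $-\alpha(\mu)\chi(4r^2+4\|z\|^2)$ to $\theta_n$. All other contributions are supported in the set where $|\mu|<2$, $|r|\le3$ and $\|z\|\le2$. There they are fixed smooth expressions in $\mu$, $r$, $\|z\|^2$ and $\|z-c_j\|^2$, and the derivatives of $c_j$ have absolute bounds. The remaining claims follow.
\end{proof}

The key property is that a label cannot change at an approximate critical point, except on its last revolution.

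\begin{lemma}\label{lem:barrier}
Suppose that $0<\theta_n<1$ and $\|\nabla'G\|<1/20$ at a point $(\mu,r,z)$. Then $n<\infty$, $r>-1$ and $\|z-\gamma_n(\eta(\mu))\|\le1/5$.
\end{lemma}

\begin{proof}
Assume first that $\mu\le-2$. Then $G=G_0$, so $r^2+\|z\|^2<1/400$. This implies $r>-1$ and $\chi(4Q_0)=1$. Hence $\theta_n=0$, which is excluded.

Thus $\mu>-2$ and $\alpha(\mu)=1$. There is exactly one index $j$ with $0<\omega_j^n\chi(4Q_j)<1$. It satisfies $Q_j<1/100$, so $\chi(Q_j)=1$ near the point, and no other index contributes there. We also have $\omega_j=1$. Indeed, if $j=N$ and $r>-1$, then $n=N$, and $\omega_N^N>0$ forces $\mu<0$. Consequently $\nabla'G=\nabla'W_j$ at the point, and $Q_j=\|\nabla'G\|^2<1/400$. It follows that $\chi(4Q_j)=1$, and therefore $\omega_j^n<1$. This is possible only if $j=n<\infty$ and $r>-1$.
\end{proof}

\subsection{From the spiral to two objectives}

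We add a variable $w\in\R$ that reads out the label $\theta_N$. Fix a smooth function $\kappa$ that is constant outside a bounded interval and satisfies $|\kappa'|\le1$ and $\kappa(w)=w$ for $|w|\le3$. Define
\[
\Psi(\mu,r,z,w)\coloneqq G-G_0-\kappa(w)\theta_N+\tfrac12\theta_N^2.
\]
By Lemma~\ref{lem:G}, there is an absolute constant $B\ge1$ that bounds $\|\nabla\Psi\|$, $\|\nabla^2\Psi\|$ and all $\|\nabla\theta_n\|$. We set
\[
\delta_0\coloneqq\frac1{50(1+B)},\qquad R\coloneqq\frac{2B(4+2B)}{\delta_0}.
\]
For points $q=(q_0,r,z,w)$ of the Hilbert space $X\coloneqq\R\times\R\times Z\times\R$, we write $\mu\coloneqq q_0-R/2$ and define
\[
\Phi(q)\coloneqq-Rq_0+2\Psi(\mu,r,z,w),\qquad q^*\coloneqq(R,0,0,2).
\]
The function $\Phi$ is $(R+2B)$-Lipschitz, and its gradient is $2B$-Lipschitz. The two objectives will be rescaled versions of $\frac12\|q\|^2+\Phi(q)$ and $\frac12\|q\|^2$. The convex combinations of their gradients are the vectors $q+\lambda\nabla\Phi(q)$.

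\begin{lemma}\label{lem:Phi}
Let $\lambda\in[0,1]$ and $\|q+\lambda\nabla\Phi(q)\|\le\delta_0$. Then:
\begin{itemize}
\item[\rm a)] If $-3\le\mu\le2$, then $|w-\theta_N|\le2\delta_0$ and $\|\nabla'G\|<1/20$.
\item[\rm b)] If $1/4\le w\le3/4$, then $N<\infty$ and $z$ is within distance $1/5$ of the segment $[v_N,v_{N+1}]$.
\item[\rm c)] If $\lambda=0$, then $\|q\|\le\delta_0$ and $\mu<-3$. If $\lambda=1$, then $\mu>2$ and $q+\nabla\Phi(q)=q-q^*$.
\end{itemize}
\end{lemma}

\begin{proof}
With $\xi\coloneqq(r,z,w)$, the assumption gives
\begin{equation}\label{eq:two}
\big|R(\tfrac12-\lambda)+\mu+2\lambda\partial_\mu\Psi\big|\le\delta_0,\qquad\|\xi+2\lambda\nabla_\xi\Psi\|\le\delta_0.
\end{equation}

a) The first inequality yields $|2\lambda-1|\le2(4+2B)/R=\delta_0/B$. The second one then gives $\|\xi+\nabla_\xi\Psi\|\le2\delta_0$. The $w$-component of this vector is $w-\kappa'(w)\theta_N$. Hence $|w|<3$, and so $|w-\theta_N|\le2\delta_0$. Its $(r,z)$-component is $\nabla'G-(w-\theta_N)\nabla'\theta_N$. Therefore $\|\nabla'G\|\le2\delta_0(1+B)=1/25$.

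b) For $\mu<-3$ we have $\Psi=0$, and thus $|w|\le\delta_0$. For $\mu>2$ we have $\Psi=\frac12-\kappa(w)$. Then \eqref{eq:two} gives $\lambda>1/2$ and $|w-2\lambda\kappa'(w)|\le\delta_0$, so that $|w|<3$ and $w\ge1-\delta_0$. Since $\delta_0\le1/100$, both cases are excluded. By a), we have $0<\theta_N<1$, and Lemma~\ref{lem:barrier} applies.

c) The case $\lambda=0$ is immediate. For $\lambda=1$, \eqref{eq:two} gives $\mu\ge R/2-2B-1>2$. As in b), we get $|w|<3$, and hence $\nabla\Phi(q)=-q^*$.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,d_0>0$ with the following property. Let $K:\H\to Y$ be bounded, let $t>0$, and suppose that $d\coloneqq d_K(t)\ge d_0$. Then there are a point $x^*\in\H$, a unit vector $e\in\H$ with $b\coloneqq\langle e,x^*\rangle>0$, and a nonempty family $\mathcal G\subseteq\PK$ as follows. In every member of $\mathcal G$, we have $f_2(x)=\frac12\|x\|^2$, the function $f_1$ is of class $C^\infty$ with $C$-Lipschitz gradient, and
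\begin{equation}\label{eq:eb}
\nabla f_1(x^*)=0,\qquad\|\nabla f_1(x)\|\ge c\,\|x-x^*\|\quad\text{for all }x\in\H.
\end{equation}
For $0<\delta\le t/C$, every $\delta$-path of a member of $\mathcal G$ meets the slab
\[
\Sigma\coloneqq\{x\in\H:b/8\le\langle e,x\rangle\le3b/8\},
\]
and the following statements hold.
\begin{itemize}
\item[\rm a)] If $d=\infty$, then no member of $\mathcal G$ has a $(\delta,\delta)$-critical point in $\Sigma$. In particular, none has a $\delta$-path.
\item[\rm b)] If $d<\infty$, then every $\delta$-path of a member of $\mathcal G$ has at least $\exp(cd)$ points.
\item[\rm c)] Let $d<\infty$, and consider any randomized algorithm that makes at most $\exp(cd)$ queries, each of which may return derivatives of all orders. There is a member of $\mathcal G$ on which it outputs a $(\delta,\delta)$-critical point in $\Sigma$ with probability at most $1/2$.
\end{itemize}
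\end{theorem}

\begin{proof}
\emph{Choice of the vectors.} If $d=\infty$, let $Z=\ell^2$ and $N=\infty$. Any orthonormal sequence, preceded by $v_0=0$, is admissible. If $d<\infty$, let $Z=\R^m$ with $m=d-3$, and let $N=\lfloor\exp(m/10^5)\rfloor$. For a uniformly distributed unit vector $v\in\R^m$ and a fixed unit vector $u$, we have
\begin{equation}\label{eq:cap}
\mathbb P(\langle u,v\rangle\ge a)\le\exp(-ma^2/2)\qquad(0\le a<1),
\end{equation}
see \cite[Lemma~2.2]{Ball}. Thus independent uniform unit vectors $v_1,\dots,v_{N+1}$ fail to be admissible with probability at most $(N+1)^2\exp(-m/20000)$. This is at most $1/4$ if $d_0$ is large. We choose $c$ small and $d_0$ large enough that also $\exp(cd)\le N-2$.

\emph{The family.} Identify $X$ isometrically with a closed subspace of $\H_t$, and let $P$ be the orthogonal projection of $\H$ onto $X$. On $\H_t$ we have $\|Kx\|\ge t\|x\|$, and $K(\H_t)$ is orthogonal to $K(\H_t^\perp)$. Let $T:Y\to X$ be the orthogonal projection onto $K(\H_t)$, followed by the inverse of $K|_{\H_t}$ and then by $P$. It satisfies $TK=P$ and $\|T\|\le1/t$. With $s\coloneqq t/(R+2B)$, the functions $g_1(y)\coloneqq s^2\Phi(Ty/s)$ and $g_2\coloneqq0$ are $1$-Lipschitz. They yield
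\[
f_1(x)=\tfrac12\|x\|^2+s^2\Phi(Px/s),\qquad f_2(x)=\tfrac12\|x\|^2.
\]
Let $\mathcal G$ consist of these pairs for all admissible choices of the $v_j$. Let $e$ be the unit vector of the $w$-axis, and let $x^*\coloneqq sq^*$. Then $b=2s$. Writing $q\coloneqq Px/s$, we see that $x\in\Sigma$ if and only if $1/4\le w\le3/4$.

Both gradients are Lipschitz with constant $M\coloneqq1+2B$. Clearly $\nabla f_1(x^*)=0$. If $\|q+\nabla\Phi(q)\|\le\delta_0$, then this norm equals $\|q-q^*\|$ by Lemma~\ref{lem:Phi}\,c). Otherwise,
\[
\|q-q^*\|\le\|q+\nabla\Phi(q)\|+2+2B\le\Big(1+\frac{2+2B}{\delta_0}\Big)\|q+\nabla\Phi(q)\|.
\]
Since $\nabla f_1(x)=(x-Px)+s(q+\nabla\Phi(q))$, this proves \eqref{eq:eb} for small $c$.

Set $C\coloneqq(R+2B)(1+M)/\delta_0$, and let $\delta\le t/C$. Then $(1+M)\delta/s\le\delta_0$. By Lemma~\ref{lem:smooth}, every $(\delta,\delta)$-critical point $x$ gives a point $q$ that satisfies the assumption of Lemma~\ref{lem:Phi}. Along a $\delta$-path, $q$ moves by at most $\delta_0$ in each step. By Lemma~\ref{lem:Phi}\,c), it starts with $\mu<-3$ and $|w|\le\delta_0$, and it ends with $\mu>2$ and $|w-2|\le\delta_0$. Hence the path meets $\Sigma$.

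a) This follows from Lemma~\ref{lem:Phi}\,b), since $N=\infty$.

b) Fix a $\delta$-path and $n\in\{1,\dots,N\}$. Along the path, $\theta_n$ starts at $0$, ends at $1$, and changes by at most $B\delta_0<1$ in each step. So some point of the path has $0<\theta_n<1$, and hence $-3<\mu<2$. By Lemmas~\ref{lem:Phi}\,a) and~\ref{lem:barrier}, it satisfies $\|z-\gamma_n(\eta(\mu))\|\le1/5$. By Lemma~\ref{lem:sep}, no point satisfies this for two values of $n$. Thus the path has at least $N$ points.

c) Draw $v_1,\dots,v_{N+1}$ independently and uniformly, and fix the random choices of the algorithm. We regard its output as one more query, so there are at most $N-1$ queries. Consider a simulated run in which the $l$-th query is answered after deleting all terms with $j>l$ from the sums in \eqref{eq:G}. Derivatives are computed from the formula on the half-space that contains the query. The $l$-th answer involves only $v_1,\dots,v_{l+1}$. Hence the $z$-component $z_l$ of the $l$-th query is a function of $v_1,\dots,v_l$. By \eqref{eq:cap}, the event
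\begin{equation}\label{eq:hidden}
\langle z_l,v_j\rangle\le\tfrac14\|z_l\|\qquad\text{for all queries $l$ and all }j>l
\end{equation}
fails with probability at most $(N+1)^2\exp(-m/32)\le1/4$.

Suppose that the vectors are admissible and that \eqref{eq:hidden} holds. If $\|z_l-\gamma\|\le1/5$ for some $j>l$ and some $\gamma\in[v_j,v_{j+1}]$, then $\|z_l\|\le6/5$, and Lemma~\ref{lem:sep} gives
\[
\langle z_l,\gamma\rangle\ge\|\gamma\|\big(\|\gamma\|-\tfrac15\big)\ge0.35>\tfrac14\|z_l\|.
\]
This contradicts \eqref{eq:hidden}. Thus all deleted terms vanish near the query. By induction on $l$, the simulated run is the true run. Moreover, the $z$-component of the output is more than $1/5$ away from $[v_N,v_{N+1}]$. By Lemma~\ref{lem:Phi}\,b), the output is not a $(\delta,\delta)$-critical point in $\Sigma$.

Now average over the random choices of the algorithm. Conditioned on admissibility, it succeeds with probability at most $(1/4)/(3/4)=1/3$. Hence the same bound holds for some member of $\mathcal G$.
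\end{proof}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} characterize the existence of paths.

\begin{corollary}\label{cor:iff}
Every problem in $\PK$ has a $\delta$-path for every $\delta>0$ if and only if $K$ is compact.
\end{corollary}

\begin{remark}
The hard problems are benign in other respects. By Ekeland's principle and \eqref{eq:eb}, the point $x^*$ minimizes $f_1$, and $f_1(x)-f_1(x^*)\le\frac{C}{2c^2}\|\nabla f_1(x)\|^2$. Hence gradient descent minimizes each objective at a linear, dimension-free rate. Genericity assumptions do not remove the obstruction either. If we add $(\delta/2)$-Lipschitz functions to $f_1$ and $f_2$, then every $(\delta/2)$-path of the new problem is a $\delta$-path of the old one.\hfill$\Diamond$
\end{remark}

\section{A descent method for fronts without gaps}\label{sec:front}

We now require only that consecutive \emph{values} $(f_1,f_2)$ are close. This allows a jump between two distant points with almost the same values, and it changes the complexity completely. The objectives in this section need not belong to $\PK$.

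A \emph{descent test} at $x$ for $I\subseteq\{1,2\}$ has two possible outcomes. It either certifies that $x$ is $(\varepsilon,\delta)$-critical for $I$, or it returns a point $x'$ with
\[
\|x'-x\|\le\varepsilon\qquad\text{and}\qquad f_i(x')\le f_i(x)-\varrho\quad\text{for all }i\in I,\qquad\text{where }\varrho\coloneqq\varepsilon\delta/4.
\]
At least one outcome is always available by \cite[Lemma~4.3]{SGMPV}. Algorithm~2 of \cite{SGMPV} with Armijo parameter $1/4$ is such a test, provided that its inner bisection terminates.

Algorithm~\ref{alg:front} combines common and partial descent steps, as in \cite{LMP}, with the box archive of \cite{LTDZ}. We write
\[
\bx(x)\coloneqq\big(\lfloor f_1(x)/\varrho\rfloor,\lfloor f_2(x)/\varrho\rfloor\big)
\]
and compare boxes componentwise.

\begin{algorithm}[h]
\caption{(Computing a front without gaps)}\label{alg:front}
\begin{algorithmic}[1]
\REQUIRE Initial point $\bar x\in\H$, tolerances $\varepsilon,\delta>0$.
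\STATE Set $\mathcal L=\{\bar x\}$.
\WHILE{$\mathcal L$ contains a point $x$ that has not been tested}
\STATE Run the descent tests at $x$ for $\{1\}$, $\{2\}$ and $\{1,2\}$.
\FOR{each returned point $x'$}
\IF{no $x''\in\mathcal L$ satisfies $\bx(x'')\le\bx(x')$}
\STATE Delete all $x''\in\mathcal L$ with $\bx(x'')\ge\bx(x')$, and insert $x'$.
\ENDIF
\ENDFOR
\ENDWHILE
\STATE Sort $\mathcal L=\{x_1,\dots,x_p\}$ by increasing $f_1$.
\STATE Let $m$ be the first index certified for $f_2$, and let $l\le m$ be the last index up to $m$ certified for $f_1$.
\RETURN $x_l,\dots,x_m$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:front}
Let $D\coloneqq\{x\in\H:f_i(x)\le f_i(\bar x)\text{ for some }i\}$. Suppose that both objectives vary by at most $\Delta$ on $D$ and are $L$-Lipschitz on every ball of radius $2\varepsilon$ centered in $D$. Then Algorithm~\ref{alg:front} stops after at most $3\,(4\Delta/(\varepsilon\delta)+2)^2$ descent tests. All returned points are $(\varepsilon,\delta)$-critical, $x_l$ is so for $f_1$, and $x_m$ is so for $f_2$. For $l\le j<m$,
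\[
0<f_1(x_{j+1})-f_1(x_j)\le L\varepsilon+\varrho,\qquad0<f_2(x_j)-f_2(x_{j+1})\le L\varepsilon+\varrho.
\]
\end{theorem}

\begin{proof}
The boxes of the points in $\mathcal L$ are always pairwise incomparable. The set $\mathcal U\coloneqq\bigcup_{x\in\mathcal L}(\bx(x)+\N_0^2)$ never shrinks, and a point is inserted only if its box is not yet in $\mathcal U$. Hence no box is inserted twice. Since $\bx(\bar x)\in\mathcal U$, every inserted point lies in $D$. So at most $(\Delta/\varrho+2)^2$ points are ever tested.

At termination, $\mathcal U$ contains the box of every point returned by a test. If the test for $\{1,2\}$ had returned a point at $x_j$, then some box in the final list would be strictly below $\bx(x_j)$, which is impossible. Thus all $x_j$ are $(\varepsilon,\delta)$-critical. By incomparability, $f_1$ increases strictly and $f_2$ decreases strictly along the list.

Suppose that the test for $\{2\}$ at $x_j$ returned a point $x'$. Choose $x_i$ with $\bx(x_i)\le\bx(x')$. The second component of $\bx(x_i)$ is smaller than that of $\bx(x_j)$. Hence $i>j$, and
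\[
f_1(x_{j+1})\le f_1(x_i)\le f_1(x')+\varrho\le f_1(x_j)+L\varepsilon+\varrho.
\]
In the same way, if the test for $\{1\}$ at $x_j$ returned a point, then $j>1$ and $f_2(x_{j-1})\le f_2(x_j)+L\varepsilon+\varrho$. In particular, $x_p$ is certified for $f_2$ and $x_1$ is certified for $f_1$, so $m$ and $l$ exist. For $l\le j<m$, the point $x_j$ is not certified for $f_2$, and $x_{j+1}$ is not certified for $f_1$. This gives both estimates.
\end{proof}

\begin{remark}\label{rem:front}
For problems in $\PK$ and $\bar x=0$, the set $D$ lies in the ball of radius $2\|K\|$. We can therefore take $\Delta=6\|K\|^2$ and $L=3\|K\|+2\varepsilon$. With $\varepsilon=\delta\le1$, we obtain gaps of size $O(\delta)$ after $O(\delta^{-4})$ tests, with constants that depend only on $\|K\|$.

Suppose in addition that $\H$ has finite dimension and that queries return the gradient wherever it exists. The randomized routine of \cite{Davis}, applied to $\max_{i\in I}(f_i-f_i(x))$, then performs a descent test with $O(L^2\delta^{-2}\log(1/\pi))$ queries and failure probability $\pi\le1/2$. Hence $O(\delta^{-6}\log(2/\delta))$ queries suffice for any fixed success probability below one, in every dimension.\hfill$\Diamond$
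\end{remark}

\section{Application in bicriterial elliptic optimal control}\label{sec:application}

Let $\mathrm{Len}_K(\delta)$ be the supremum, over $\PK$, of the smallest number of points of a $\delta$-path. Let $\mathrm{Comp}_K(\delta)$ be the smallest number of queries with which a randomized algorithm finds a $\delta$-path with probability at least $2/3$ on every problem in $\PK$.

\begin{corollary}\label{cor:rates}
\begin{itemize}
\item[\rm a)] If $K$ is the identity on $\R^d$, with $d\ge d_0$ and $\delta\le1/C$, then both quantities lie between $\exp(cd)$ and $2(12/\delta)^d$.
\item[\rm b)] If $K$ is compact and $a_1j^{-1/\nu}\le\sigma_j\le a_2j^{-1/\nu}$ for all $j$, with $a_1,a_2,\nu>0$, then both quantities are $\exp(\Theta(\delta^{-\nu}))$ as $\delta\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
For the problems of Theorem~\ref{thm:lower}, a $\delta$-path provides a $(\delta,\delta)$-critical point in $\Sigma$ without further queries. The lower bounds thus follow from that theorem, with $t=1$ in a) and $t=C\delta$ in b). The upper bounds follow from Theorem~\ref{thm:upper}. In b), with $J\coloneqq(4a_2/\delta)^\nu$, we have
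\[
\log n_K(\delta)\le\sum_{1\le j\le J}\Big(\log3+\frac1\nu\log\frac Jj\Big)\le J\Big(\log3+\frac1\nu\Big).\qedhere
\]
\end{proof}

Let $\Omega\subset\R^\nu$ be a bounded domain, and let $K$ be a positive multiple of the embedding $L^2(\Omega)\hookrightarrow H^{-1}(\Omega)$. By Weyl's law for the Dirichlet Laplacian, case b) applies. With the gradient norm on $H^1_0(\Omega)$, the map $(-\Delta)^{-1}:H^{-1}(\Omega)\to H^1_0(\Omega)$ is an isometry. So $\PK$ consists of the control problems
\[
\min_{u\in L^2(\Omega)}\begin{pmatrix}\frac12\|u\|^2+J_1(y)\\[1mm]\frac12\|u\|^2+J_2(y)\end{pmatrix}\qquad\text{s.t.}\quad-\Delta y=u,\quad y\in H^1_0(\Omega),
\]
where $J_1,J_2$ are arbitrary functionals with a given Lipschitz constant on $H^1_0(\Omega)$. On a planar domain, closing the gaps between the controls takes $\exp(\Theta(\delta^{-2}))$ queries in the worst case. Closing the gaps between their objective values takes $O(\delta^{-4})$ descent tests.

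The two upper bounds also apply to a variant of the problem in \cite[Section~5]{SGMPV}. The solution operator $S:H^{-1}(\Omega)\to H_0^1(\Omega)$ of the obstacle problem is Lipschitz. For $a>0$, the pair
\[
f_1(u)=\tfrac12\|u\|^2+a\,\|S(u)-y_d\|_{L^2(\Omega)},\qquad f_2(u)=\tfrac12\|u\|^2
\]
therefore lies in $\PK$ for a suitable multiple $K$ of the embedding. A finite element discretization in a subspace of $H^1_0(\Omega)$, with a nonempty closed convex set of admissible states, obeys the same Lipschitz bound. Restricting $K$ to a discrete control space does not increase its singular values. Hence the bounds of Theorem~\ref{thm:upper} and Remark~\ref{rem:front} hold uniformly in the mesh.

\section{Conclusion}\label{sec:conclusion}

For bicriterial problems in the class $\PK$, the dimension-free behavior of descent methods extends from single critical points to fronts without gaps, but not to paths of critical points. Such paths exist for the whole class exactly when $K$ is compact. Even then, their worst-case length and query complexity are exponential in the number of singular values above the accuracy, up to constant factors in that threshold and a logarithmic factor in the exponent. For singular values of polynomial order, the order of the exponent is determined exactly.

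We have not removed the logarithmic factor for general spectra, and we do not claim that the bound in Theorem~\ref{thm:front} is optimal. Our hard functionals are nonlocal. It remains open whether tracking functionals for the obstacle problem, or other integral functionals, can force exponentially long paths. By Theorem~\ref{thm:lower}, any polynomial guarantee for continuation on these problems has to use structure beyond coercivity, a Lipschitz gradient and the compactness of the embedding into $H^{-1}(\Omega)$.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{SGMPV} K.~Sonntag, B.~Gebken, G.~M\"uller, S.~Peitz, and S.~Volkwein. A descent method for nonsmooth multiobjective optimization in Hilbert spaces. arXiv:2402.06376, 2024.
\bibitem{Zhang} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In \emph{ICML}, 2020.
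\bibitem{Davis} D.~Davis, D.~Drusvyatskiy, Y.~T.~Lee, S.~Padmanabhan, and G.~Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. In \emph{NeurIPS}, 2022.
\bibitem{LMP} M.~Lapucci, P.~Mansueto, and D.~Pucci. Effective front-descent algorithms with convergence guarantees. arXiv:2405.08450, 2024.
\bibitem{Hill} C.~Hillermeier. \emph{Nonlinear Multiobjective Optimization: A Generalized Homotopy Approach}. Birkh\"auser, 2001.
\bibitem{BGDPV} S.~Banholzer, B.~Gebken, M.~Dellnitz, S.~Peitz, and S.~Volkwein. ROM-based multiobjective optimization of elliptic PDEs via numerical continuation. In \emph{Non-Smooth and Complementarity-Based Distributed Parameter Systems}. Birkh\"auser, 2022.
\bibitem{ASP} A.~C.~Amakor, K.~Sonntag, and S.~Peitz. A multiobjective continuation method to compute the regularization path of deep neural networks. arXiv:2308.12044, 2023.
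\bibitem{MKLK} A.~Manoj, M.~E.~Kavousanakis, S.~Liu, and I.~G.~Kevrekidis. Singularities in multi-objective optimization and their crossing during continuation. arXiv:2607.02803, 2026.
\bibitem{LS} P.~K.~Lin and Y.~Sternfeld. Convex sets with the Lipschitz fixed point property are compact. \emph{Proc. Amer. Math. Soc.}, 93:633--639, 1985.
\bibitem{HPV} M.~D.~Hirsch, C.~H.~Papadimitriou, and S.~A.~Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity}, 5:379--416, 1989.
\bibitem{Rub} A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{FOCS}, 2016.
\bibitem{GPS} P.~W.~Goldberg, C.~H.~Papadimitriou, and R.~Savani. The complexity of the homotopy method, equilibrium selection, and Lemke--Howson solutions. \emph{ACM Trans. Econ. Comput.}, 1(2), 2013.
\bibitem{CDHS} Y.~Carmon, J.~C.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.
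\bibitem{MY} J.~Mairal and B.~Yu. Complexity analysis of the Lasso regularization path. In \emph{ICML}, 2012.
\bibitem{GJL} J.~Giesen, M.~Jaggi, and S.~Laue. Approximating parameterized convex optimization problems. \emph{ACM Trans. Algorithms}, 9(1), 2012.
\bibitem{Kor} G.~Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.
\bibitem{DY} Y.~Ding and Y.~Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.
\bibitem{Browder} F.~E.~Browder. On continuity of fixed points under deformations of continuous mappings. \emph{Summa Brasil. Math.}, 4:183--191, 1960.
\bibitem{LTDZ} M.~Laumanns, L.~Thiele, K.~Deb, and E.~Zitzler. Combining convergence and diversity in evolutionary multiobjective optimization. \emph{Evol. Comput.}, 10:263--282, 2002.
\bibitem{Clarke} F.~H.~Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
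\bibitem{Goldstein} A.~A.~Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Program.}, 13:14--22, 1977.
\bibitem{Solan} E.~Solan and O.~N.~Solan. Browder's theorem through Brouwer's fixed point theorem. \emph{Amer. Math. Monthly}, 130:370--374, 2023.
\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, pages 1--58. Cambridge University Press, 1997.
\end{thebibliography}
}

\end{document}
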